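\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Direct Proof of the Quadratic Dynamical System Representation of Nonsingular Differentially Algebraic Functions on Star-Shaped Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ohtsuka proved that a nonsingular differentially algebraic function on an open set star-shaped at the origin is the terminal output of a quadratic system that starts from a fixed state and receives the argument of the function as a constant input. The original proof builds a rational system, lifts it to a polynomial system, and lifts that to a quadratic system. We give a short, self-contained proof that builds only the quadratic system. Its states are polynomials of bounded degree in the argument, the function, and finitely many derivatives, all divided by one denominator. Its state equation is the quotient rule.
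\end{abstract}

\section{Introduction}

Quadratic differential equations have few coefficients for their dimension, yet their solutions describe a wide range of nonlinear behavior. Ohtsuka~\cite{Ohtsuka25} used them to parameterize functions of several variables through \textit{fixed-initial-state constant-input dynamical system (FISCIDS) representations}. In such a representation, the value $\phi(\xi)$ is read off at time one from a system $\dot z = F(z)\xi$ whose initial state does not depend on $\xi$. The main theorem of that work \cite[Theorem 4]{Ohtsuka25} provides rational, polynomial, and quadratic representations whenever $\phi$ is a nonsingular differentially algebraic (DA) function on an open set star-shaped at the origin.

The proof in \cite{Ohtsuka25} has three stages. It first shows that finitely many derivatives of $\phi$ obey a rational system. It then adjoins the reciprocals of the denominators to obtain a polynomial system. Finally, it adjoins a divisor-closed set of monomials to obtain a quadratic system. Passing through a polynomial system is also the established route in system immersion~\cite{Ohtsuka05} and quadratization~\cite{Bychkov24,Kramer25}. A recent lifting theorem for systems with DA nonlinearities \cite[Proposition 2]{Itani26} follows the first two stages, using a single reciprocal, and yields a polynomial system on an open dense subset of the domain.

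This paper asks the following question: \textit{Can the states be chosen so that the first system we write down is already quadratic?} They can, because the derivative of a fraction with denominator $S$ has denominator $S^2$, just as a product of two such fractions does. It therefore suffices to find a suitable $S$, and the product of the functions that nonsingularity assumes to be nonzero serves this purpose.

Our contributions are as follows.
\begin{enumerate}
\item We prove \cite[Theorem 4]{Ohtsuka25} under its original hypotheses (Theorem~\ref{th:main}). The proof consists of one application of the Leibniz rule (Lemma~\ref{lm:denominator}) and one application of the quotient rule. It uses no intermediate system and no polynomialization or quadratization theorem.
\item From the proof, we read off a formula for the quadratic system and a dimension bound that involves only the number of variables and the orders and degrees of the defining equations (Corollary~\ref{cor:dimension}).
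\end{enumerate}

Several ingredients come from earlier work. The theorem, the definitions, the stacking of components, and the restriction to rays through the origin are taken from \cite{Ohtsuka25}. Lemma~\ref{lm:denominator} is an instance of the classical fact that a differentiated algebraic differential equation is linear in its leading derivative~\cite{Ritt50,Kolchin73}, which also underlies \cite[Lemma 1]{Ohtsuka25}. For $S=1$, our key identity (\ref{eq:key}) is the standard computation that quadratizes a polynomial system by monomials~\cite{Carothers05}; see \cite[Theorem 2]{Kramer25}, where the result is traced back to 1902. Quotients also lead to quadratic equations in the classical Riccati substitution and in quadratization by Laurent monomials \cite[Proposition 1]{Bychkov21}. What we add is the choice of the space (\ref{eq:V}), which allows one identity to replace both liftings.

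Section~\ref{sec:Def} recalls the definitions. Section~\ref{sec:Main} gives the proof, followed by the explicit construction and an example. Section~\ref{sec:Conclusion} contains closing remarks.

\textit{Notation and Terminology:}
We write $\partial_k = \partial/\partial \xi_k$. For a multi-index $\nu \in \mathbb{Z}_{\ge 0}^n$, we set $|\nu| = \sum_i \nu_i$ and $\partial^\nu = \partial_1^{\nu_1}\cdots\partial_n^{\nu_n}$. The $i$-th unit multi-index is $e_i$, inequalities between multi-indices are componentwise, and $\binom{\mu}{\lambda} = \prod_i \binom{\mu_i}{\lambda_i}$. Polynomials have real coefficients, and $\deg$ is the total degree. A nonempty set $X \subset \mathbb{R}^n$ is \textit{star-shaped at the origin} if $\tau X \subset X$ for $0 \le \tau \le 1$.

\section{FISCIDS Representations and DA Functions} \label{sec:Def}

We restate the two notions from \cite{Ohtsuka25} that appear in the theorem. A dot stands for $d/d\tau$.

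\begin{definition}[FISCIDS Representation] \label{def:FISCIDS}
Let $X \subset \mathbb{R}^n$ and $Z \subset \mathbb{R}^N$ be open, and let $F: Z \to \mathbb{R}^{N\times n}$, $h: Z \to \mathbb{R}^m$, and $z_0 \in Z$. The triple $(F,h,z_0)$ is a \textit{FISCIDS representation} of $\phi: X \to \mathbb{R}^m$ if, for each $\xi \in X$, the solution of
\begin{align}
\dot z(\tau) = F(z(\tau))\,\xi, \quad z(0) = z_0 \label{eq:FISCIDS}
\end{align}
exists on $[0,1]$ and satisfies $h(z(1)) = \phi(\xi)$. It is an \textit{R-FISCIDS} representation if $F$ and $h$ are rational, a \textit{P-FISCIDS} representation if they are polynomial, and a \textit{Q-FISCIDS} representation if $F$ is polynomial of degree at most two and $h$ is affine.
\end{definition}

A Q-FISCIDS representation is by definition also a P- and an R-FISCIDS representation, so only the quadratic one needs to be constructed.

\begin{definition}[Nonsingular DA Function] \label{def:DA}
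Let $X \subset \mathbb{R}^n$ be open. An analytic function $\phi: X \to \mathbb{R}$ is a \textit{nonsingular DA function} if there are integers $\rho_i \ge 0$ and polynomials $p_i(\xi,Y_0,\ldots,Y_{\rho_i})$, $i=1,\ldots,n$, such that
\begin{align}
p_i(\xi,\phi,\partial_i\phi,\ldots,\partial_i^{\rho_i}\phi) &= 0, \label{eq:ADE}\\
s_i := \frac{\partial p_i}{\partial Y_{\rho_i}}(\xi,\phi,\partial_i\phi,\ldots,\partial_i^{\rho_i}\phi) &\ne 0 \label{eq:separant}
\end{align}
at every point of $X$. For a vector-valued function, this is required of each component separately.
\end{definition}

In differential algebra, $s_i$ is called the \textit{separant} of (\ref{eq:ADE}).

\section{Direct Construction of Q-FISCIDS Representations} \label{sec:Main}

\subsection{Common Denominator and Exact Representation} \label{subsec:Proof}

This subsection contains the entire proof. Let $\phi$ be a scalar nonsingular DA function. For $t \in \mathbb{Z}_{\ge 0}$, let $\mathcal{R}_t$ be the ring of functions on $X$ that can be written as polynomials in $\xi_1,\ldots,\xi_n$ and the derivatives $\partial^\nu\phi$ with $|\nu| \le t$. The product rule gives $\partial_k \mathcal{R}_t \subset \mathcal{R}_{t+1}$. Set
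\begin{align}
S = s_1 \cdots s_n, \qquad r = 1+\rho_1+\cdots+\rho_n. \label{eq:Sr}
\end{align}
Then $S$ belongs to $\mathcal{R}_{r-1}$ and has no zero in $X$.

\begin{lemma}[Common Denominator] \label{lm:denominator}
If $|\nu| = r+1$, then $S\,\partial^\nu\phi \in \mathcal{R}_r$.
\end{lemma}

\begin{IEEEproof}
Since $|\nu| > \rho_1+\cdots+\rho_n$, we have $\nu_i > \rho_i$ for some $i$. Applying $\partial_i$ to (\ref{eq:ADE}) gives
\begin{align}
s_i\,\partial_i^{\rho_i+1}\phi = q_i \quad \text{for some } q_i \in \mathcal{R}_{\rho_i}. \label{eq:once}
\end{align}
Now apply $\partial^\mu$ with $\mu = \nu-(\rho_i+1)e_i$. By the Leibniz rule,
\begin{align}
s_i\,\partial^\nu\phi = \partial^\mu q_i - \sum_{0 \ne \lambda \le \mu} \binom{\mu}{\lambda} (\partial^\lambda s_i)\,\partial^{\nu-\lambda}\phi. \label{eq:Leibniz}
\end{align}
The right-hand side lies in $\mathcal{R}_r$ because $q_i, s_i \in \mathcal{R}_{\rho_i}$, $|\mu| = r-\rho_i$, and $|\nu-\lambda| \le r$. Multiplying by the remaining factors of $S$ proves the claim.
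\end{IEEEproof}

\begin{theorem}[Ohtsuka's Representation Theorem] \label{th:main}
Let $X \subset \mathbb{R}^n$ be open and star-shaped at the origin, and let $\phi: X \to \mathbb{R}^m$ be a nonsingular DA function. Then $\phi$ has a Q-FISCIDS representation, and hence P- and R-FISCIDS representations.
\end{theorem}

\begin{IEEEproof}
Representations of the components of $\phi$ can be run side by side, so we may assume $m=1$. Let $a = (a_1,\ldots,a_M)$ list the generators $\xi_1,\ldots,\xi_n$ and $\partial^\nu\phi$, $|\nu| \le r$, of $\mathcal{R}_r$. The finitely many functions
\begin{align}
S\phi, \quad \partial_k S, \quad S\,\partial_k a_j \qquad (1 \le k \le n,\ 1 \le j \le M) \label{eq:list}
\end{align}
belong to $\mathcal{R}_r$. For $S\phi$ and $\partial_k S$, this follows from $S \in \mathcal{R}_{r-1}$. For $S\,\partial_k a_j$, either $\partial_k a_j \in \mathcal{R}_r$ already, or $\partial_k a_j$ is a derivative of $\phi$ of order $r+1$ and Lemma~\ref{lm:denominator} applies.

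Write the functions (\ref{eq:list}) as polynomials in $a$, and let $D$ bound their degrees. The finite-dimensional space
\begin{align}
V = \left\{ \frac{f(a)}{S} : f \in \mathbb{R}[x_1,\ldots,x_M],\ \deg f \le D \right\} \label{eq:V}
\end{align}
of analytic functions on $X$ then contains $\phi$, $(\partial_k S)/S$, and $\partial_k a_j$. For $f(a)/S$ as in (\ref{eq:V}) and $f_j = \partial f/\partial x_j$, the quotient rule reads
\begin{align}
\partial_k \frac{f(a)}{S} = \sum_{j=1}^{M} \frac{f_j(a)}{S}\cdot \partial_k a_j \;-\; \frac{f(a)}{S}\cdot\frac{\partial_k S}{S}. \label{eq:key}
\end{align}
Every term on the right is a product of two elements of $V$.

Let the entries of $\alpha = [\alpha_1,\ldots,\alpha_N]^\top$ span $V$. By (\ref{eq:key}), we have $\partial\alpha/\partial\xi = F(\alpha)$ on $X$ for an $N \times n$ matrix $F$ of quadratic forms on $\mathbb{R}^N$. Since $\phi \in V$, we also have $\phi = h(\alpha)$ for a linear form $h$. For $\xi \in X$, star-shapedness ensures that $z(\tau) = \alpha(\tau\xi)$ is defined on $[0,1]$, and
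\begin{align*}
\dot z(\tau) = F(z(\tau))\,\xi, \quad z(0) = \alpha(0), \quad h(z(1)) = \phi(\xi).
\end{align*}
This solution is unique because $F$ is locally Lipschitz. Thus, $(F,h,\alpha(0))$ is a Q-FISCIDS representation of $\phi$.
\end{IEEEproof}

\subsection{Explicit Formula and Dimension Bound} \label{subsec:Formula}

The system in the proof can be written down by reading off coefficients. Let $w(x)$ be the column vector of all monomials in $x_1,\ldots,x_M$ of degree at most $D$, and take $\alpha = w(a)/S$. Define constant matrices $B_j$ by $\partial w/\partial x_j = B_j w$. The polynomial expressions chosen for (\ref{eq:list}) give constant row vectors $c$, $b_k$, and $g_{jk}$ with
\begin{align*}
S\phi = c\,w(a), \quad \partial_k S = b_k w(a), \quad S\,\partial_k a_j = g_{jk} w(a).
\end{align*}
Algebraic relations among the $a_j$ may make these vectors nonunique, and any choice works. By (\ref{eq:key}), we may take the $k$-th column of $F$, the output map, and the initial state to be
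\begin{align*}
F_k(z) &= \sum_{j=1}^{M} (g_{jk}z)\,B_j z - (b_k z)\,z, \\
h(z) &= c z, \qquad z_0 = w(a(0))/S(0).
\end{align*}

The data needed are the same as in \cite[Algorithm 1]{Ohtsuka25}: the equations (\ref{eq:ADE}) and the values $\partial^\nu\phi(0)$ for $\nu \le (\rho_1,\ldots,\rho_n)$. Indeed, (\ref{eq:Leibniz}) holds for every $\nu$ with $\nu_i > \rho_i$, and its right-hand side involves only derivatives of $\phi$ of order less than $|\nu|$. It therefore determines the other entries of $a(0)$ recursively.

\begin{corollary}[Dimension Bound] \label{cor:dimension}
Under the assumptions of Theorem~\ref{th:main} with $m=1$, the function $\phi$ has a Q-FISCIDS representation of dimension $\binom{M+D}{D}$, where
\begin{align*}
M = n+\binom{n+r}{n}, \qquad D = 1+\sum_{i=1}^{n}(\deg p_i-1),
\end{align*}
and $r$ is given by (\ref{eq:Sr}).
\end{corollary}

\begin{IEEEproof}
The list $a$ has $M$ entries and $w$ has $\binom{M+D}{D}$ entries, so it suffices to check that this $D$ bounds the degrees in (\ref{eq:list}). Differentiating a polynomial expression in $\xi$ and the derivatives of $\phi$ does not raise its degree. As $s_i$ has degree at most $\deg p_i-1$, both $S$ and $\partial_k S$ have degree at most $D-1$. Hence, $S$ times a constant or a generator has degree at most $D$. The only remaining functions are $S\,\partial^\nu\phi$ with $|\nu| = r+1$. The expression $q_i$ in (\ref{eq:once}), and thus the right-hand side of (\ref{eq:Leibniz}), has degree at most $\deg p_i$. After multiplication by $\prod_{l \ne i} s_l$, the degree is at most $D$.
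\end{IEEEproof}

For $m>1$, the dimensions for the components are added. The bound for the quadratic representation in \cite{Ohtsuka25} involves the degree of the intermediate polynomial system, whereas this bound is read directly from (\ref{eq:ADE}). We do not claim that it is smaller, and it can be far from the minimal dimension.

\begin{remark}
The same identity reduces an R-FISCIDS representation $(F,h,z_0)$ to a quadratic one in a single step, where \cite[Theorem 3]{Ohtsuka25} takes two. Let $d(z)$ be the product of the denominators in $F$ and $h$, which does not vanish on $Z$. Put $S = d^2$ and $L_k = \sum_j F_{jk}(z)\,\partial/\partial z_j$. Then $Sh$, $L_kS = 2d\,L_kd$, and $S\,L_kz_j$ are polynomial in $z$. Choose $D$ to bound their degrees, and define $V$ by (\ref{eq:V}) with $a=z$. Identity (\ref{eq:key}) holds with $L_k$ in place of $\partial_k$, and $d/d\tau = \sum_k \xi_k L_k$ along (\ref{eq:FISCIDS}). A spanning vector of $V$, evaluated along the trajectories, is therefore the state of a Q-FISCIDS representation.
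\end{remark}

\subsection{An Illustrative Example} \label{subsec:Example}

In a concrete case, a few elements of $V$ may already form a closed system.

\begin{example}[Logarithm of a Quadratic Polynomial]
We revisit \cite[Example 2]{Ohtsuka25}. Let $\phi = \log P$, where $P(\xi) = c_0+c_1\xi+c_2\xi^2$ is positive on an open interval containing the origin. The equation $P\phi'-P'=0$ has separant $S=P$. We retain the three elements
\begin{align*}
\alpha_1 = 1/P, \quad \alpha_2 = \xi/P, \quad \alpha_3 = \phi
\end{align*}
of $V$. Since $\phi' = S'/S = c_1\alpha_1+2c_2\alpha_2$, identity (\ref{eq:key}) gives
\begin{align*}
F(z) = \begin{bmatrix} -z_1(c_1z_1+2c_2z_2) \\ z_1-z_2(c_1z_1+2c_2z_2) \\ c_1z_1+2c_2z_2 \end{bmatrix}, \quad
z_0 = \begin{bmatrix} 1/c_0 \\ 0 \\ \log c_0 \end{bmatrix},
\end{align*}
with $h(z) = z_3$. Linear terms occur because the element $1 = S/S$ of $V$ is not kept as a state. This Q-FISCIDS representation has three states, whereas the one obtained in \cite{Ohtsuka25} by successive liftings has six.
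\end{example}

\section{Conclusion} \label{sec:Conclusion}

We have given a direct proof of Ohtsuka's theorem that nonsingular DA functions on open sets star-shaped at the origin have Q-FISCIDS representations. Each hypothesis has one role. The differential equations supply a common denominator, nonsingularity permits division by it throughout the domain, and star-shapedness keeps the segments from the origin inside the domain. With the states placed over this denominator, the quotient rule is itself the required quadratic system.

\end{document}
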